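\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\PM}[1]{\mathcal{M}_1(#1)}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Standard Proof of the Anderson--Duanmu--Ghosh--Khan
Theorems on Existence of Berk-Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berk-Nash equilibrium describes the steady states of an agent who controls a
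Markov process with a possibly wrong family of models. Anderson, Duanmu, Ghosh
and Khan (2024) used nonstandard analysis to prove that an equilibrium exists in
every regular model with compact state, action and parameter spaces. Under
further truncation, tightness, entropy and growth conditions, they also allowed
a sigma-compact state space and unbounded payoffs. We prove all three of their
existence theorems, under their hypotheses, by one application of the
Kakutani-Fan-Glicksberg theorem. The fixed point is sought among measures that
are already stationary for the true process. Consequently only the true
transition function is truncated, and no approximating equilibria are needed.
\end{abstract}

\noindent\emph{Journal of Economic Literature} Classification Numbers: C02, C62, D83

\noindent\emph{Key Words}: Berk-Nash equilibrium, misspecification, stationary
measure, fixed point.

\section{Introduction}

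Economic agents often act on models that cannot be true. In a Markov decision
process, this means that the agent fits a family of transition probabilities
that need not contain the one generating her data. Building on Berk (1966),
Esponda and Pouzo (2021), henceforth EP, called a stationary distribution of
states and actions a Berk-Nash equilibrium if its actions are optimal for some
belief concentrated on the best-fitting parameters. They proved existence for
finite state and action spaces. Anderson, Duanmu, Ghosh and Khan (2024),
henceforth ADGK, went on to infinite spaces, the natural setting for problems of
saving, production and inference.\footnote{Statements and numbering attributed
to ADGK are those of arXiv:2206.08437, version dated July 13, 2023.} Their
arguments pass through hyperfinite decision processes and Loeb measures, and
they report knowing no tractable standard proof of their two theorems on
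non-compact state spaces. This paper gives a single standard proof of all three
of their existence theorems.

In each result the action and parameter spaces are compact and the model is
\emph{regular}: it satisfies the continuity, domination and integrability
conditions of Definition~\ref{def:regular}.
\begin{enumerate}
\item Theorem~\ref{thm1} gives existence when the state space is compact. The
densities may be unbounded.
\item Theorem~\ref{thm2} allows a $\sigma$-compact, locally compact state space,
with bounded payoffs. It requires well-behaved compact truncations whose
stationary measures are tight. It also requires correct specification, uniformly
integrable relative entropies, or a parameter that fits best at every state and
action.
\item Theorem~\ref{thm3} keeps these requirements but allows payoffs of linear
growth, provided that the subjective transitions satisfy a first-moment bound
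and are Wasserstein continuous.
\end{enumerate}

The theorems belong to ADGK; our contribution is the proof. Three comments place
it in context.
\begin{enumerate}
\item It uses no result of EP or ADGK. Its inputs are textbook facts on weak
convergence and the theorems of Hahn-Banach, Riesz, Banach and
Kakutani-Fan-Glicksberg.
\item Its main step is to deal with stationarity before beliefs are considered.
We build one compact convex set of stationary measures that is rich enough to
contain a best response to every belief.
\item The fixed point scheme descends from EP and from Jovanovic and Rosenthal
(1988). Section~\ref{sec:method} gives the sources of the other devices.
\end{enumerate}

Section~\ref{sec:env} sets out the model and earlier results, and
Section~\ref{sec:main} states the theorems. Section~\ref{sec:method} explains
why the proof is short. Section~\ref{sec:proofs} derives the theorems from three
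propositions, which are proved in the Appendix. Section~\ref{sec:end} concludes.

\section{The Basic Environment}\label{sec:env}

\subsection{Notation and Definitions}

For a separable metric space $Y$, let $C_b(Y)$ be the bounded continuous real
functions on $Y$, and let $\PM{Y}$ be the Borel probability measures with the
topology of weak convergence, which is that of the Prokhorov metric. The point
mass at $y$ is $\delta_y$. We abbreviate ``lower semicontinuous'' to lsc.

\begin{definition}
A \emph{subjective Markov decision process} (SMDP) consists of a
$\sigma$-compact, locally compact metric space $S$ of states; a compact metric
space $X$ of actions; an initial distribution $q_0\in\PM{S}$; a true transition
function $Q:S\times X\to\PM{S}$; a payoff $\pi:S\times X\times S\to\mathbb R$; a
discount factor $\delta\in[0,1)$; and a nonempty family of transition functions
$Q_\theta:S\times X\to\PM{S}$, $\theta\in\Theta$. It is \emph{correctly
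specified} if $Q=Q_\theta$ for some $\theta$.
\end{definition}

Put $Z=S\times X$ and $z=(s,x)$. For a function $f$ on $S$, write
$Qf(z)=\int f\,\dd Q(z)$, and likewise for other transition functions. Functions
on $S$ are also regarded as functions on $Z$. When $Q(z)\ll Q_\theta(z)$, let
$D_\theta(\cdot|z):S\to[0,\infty]$ be the density.

\begin{definition}\label{def:regular}
An SMDP is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item $\Theta$ is a compact metric space;
\item $z\mapsto Q(z)$ is continuous;
\item $(\theta,z)\mapsto Q_\theta(z)$ is continuous;
\item $D_\theta(s'|z)$ is jointly continuous on
$\{(\theta,z,s'):Q(z)\ll Q_\theta(z)\}$;
\item each compact $S'\subset S$ has an $r>0$ with the following property: for
every $\epsilon>0$ there is $\kappa>0$ such that
$\int_E D_\theta(\cdot|z)^{1+r}\,\dd Q_\theta(z)<\epsilon$ whenever
$\theta\in\Theta$, $z\in S'\times X$, $Q(z)\ll Q_\theta(z)$ and
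$Q_\theta(z)(E)<\kappa$;
\item there is a dense $\hat\Theta\subset\Theta$ with $Q(z)\ll Q_\theta(z)$ for
all $\theta\in\hat\Theta$ and $z\in Z$;
\item $\pi$ is continuous.
\end{enumerate}
\end{definition}

The relative entropy is
$k(\theta,z)=\int D_\theta(\cdot|z)\ln D_\theta(\cdot|z)\,\dd Q_\theta(z)$ if
$Q(z)\ll Q_\theta(z)$, and $k(\theta,z)=\infty$ otherwise. It is nonnegative by
Jensen's inequality. For $m\in\PM{Z}$, the weighted Kullback-Leibler divergence
and the set of best-fitting parameters are
\[
K_Q(m,\theta)=\int_Z k(\theta,z)\,m(\dd z),\qquad
\Theta_Q(m)=\argmin_{\theta\in\Theta}K_Q(m,\theta).
\]

A belief $\nu\in\PM{\Theta}$ gives the transition function
$\bar Q_\nu=\int Q_\theta\,\nu(\dd\theta)$ and the Bellman equation
\begin{equation}\label{eq:bellman}
V(s)=\max_{x\in X}\int_S\{\pi(s,x,s')+\delta V(s')\}\,\bar Q_\nu(\dd s'|s,x).
\end{equation}
An action is \emph{optimal given $s$ under $\nu$} if it attains this maximum.
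Here $V$ is the unique bounded continuous solution in Theorems~\ref{thm1}
and~\ref{thm2}, and the unique continuous solution of at most linear growth in
Theorem~\ref{thm3}. That such a solution exists and is unique is part of what we
prove.

\begin{definition}
A measure $m\in\PM{Z}$ is a \emph{Berk-Nash equilibrium} if, for some
$\nu\in\PM{\Theta}$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textbf{Optimality}: $x$ is optimal given $s$ under $\nu$ at every $(s,x)$
in the support of $m$.
\item \textbf{Belief Restriction}: $\nu$ is concentrated on $\Theta_Q(m)$.
\item \textbf{Stationarity}: the marginal $m_S$ of $m$ on $S$ equals
$\int_Z Q(z)\,m(\dd z)$.
\end{enumerate}
\end{definition}

We call $m$ \emph{stationary} if it satisfies (iii), or equivalently if
\begin{equation}\label{eq:stat}
\int_Z(f-Qf)\,\dd m=0\qquad\text{for all }f\in C_b(S).
\end{equation}

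\subsection{Antecedent Results}

EP prove existence for finite $S$ and $X$ and a compact Euclidean $\Theta$,
under (R3) and (R6), by the Kakutani-Fan-Glicksberg theorem. ADGK transfer that
result to a hyperfinite model and push the equilibrium down, which gives
Theorem~\ref{thm1}. They then transfer Theorem~\ref{thm1} to a nonstandard
truncation and push down again, which gives Theorems~\ref{thm2} and~\ref{thm3}.

Two later existence results use standard methods in narrower settings. Ghosh
(2025) gives an order-theoretic proof for compact Euclidean spaces under
monotonicity assumptions. Zhu and Han (2026) treat finite state and action
spaces under ergodicity and convexity assumptions. We know of no earlier
standard proof of the three theorems below.

\section{The Main Results and an Application}\label{sec:main}

\subsection{The Main Results}

\begin{theorem}\label{thm1}
If an SMDP is regular and $S$ is compact, then a Berk-Nash equilibrium exists.
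\end{theorem}

A non-compact state space calls for further assumptions. We number them as in
ADGK. Each is either the assumption made there or a consequence of it, as
Remark~\ref{rem:compare} records.

\begin{assumption}[Truncation]\label{a1}
There are nonempty compact sets $S_1\subset S_2\subset\cdots$ with union $S$
such that $Q(z)(S_n)>0$ and $Q(z)(\partial S_n)=0$ for all $n$ and all
$z\in S_n\times X$.
\end{assumption}

For $z\in S_n\times X$, let $Q^n(z)$ be $Q(z)$ conditioned on $S_n$. Let
$\cP\subset\PM{Z}$ be the set of measures $P$ that, for some $n$, are
concentrated on $S_n\times X$ and satisfy $P_S=\int Q^n(z)\,P(\dd z)$.

\begin{assumption}[Tightness]\label{a2}
The set of marginals $\{P_S:P\in\cP\}$ is tight.
\end{assumption}

The next two assumptions are alternative routes to the belief restriction.

\begin{assumption}[Uniform integrability]\label{a3}
For every $\epsilon>0$ there is $\kappa>0$ such that
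$\int_E k(\theta,z)\,m(\dd z)<\epsilon$ whenever $\theta\in\hat\Theta$, $m$ is
stationary and $m(E)<\kappa$.
\end{assumption}

\begin{assumption}[Common minimizer]\label{a4}
Some $\theta_0\in\Theta$ satisfies $k(\theta_0,z)\le k(\theta,z)$ for all
$\theta\in\Theta$ and $z\in Z$.
\end{assumption}

\begin{assumption}[Bounded payoff]\label{a5}
The payoff $\pi$ is bounded.
\end{assumption}

\begin{theorem}\label{thm2}
Let a regular SMDP satisfy Assumptions~\ref{a1}, \ref{a2} and~\ref{a5}. If it is
correctly specified, or satisfies Assumption~\ref{a3}, or satisfies
Assumption~\ref{a4}, then a Berk-Nash equilibrium exists.
\end{theorem}

For unbounded payoffs, let $S$ lie in a normed space and carry the induced
metric.

\begin{assumption}[Linear growth]\label{a6}
There are $A,B>0$ such that $|\pi(s,x,s')|\le A+B\max\{\|s\|,\|s'\|\}$ for all
$(s,x,s')$.
\end{assumption}

\begin{assumption}[Moment bound]\label{a7}
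There are $C,D>0$ such that, for all $(\theta,s,x)$,
\[
\int_S\|s'\|\,Q_\theta(\dd s'|s,x)\le C+\lambda\|s\|,\qquad
\text{where }\lambda=\frac{D}{(1+\delta)B+\delta D}.
\]
\end{assumption}

\begin{assumption}[Wasserstein continuity]\label{a8}
The measures $Q_\theta(z)$ have finite first moments, and
$(\theta,z)\mapsto Q_\theta(z)$ is continuous in the $1$-Wasserstein metric.
\end{assumption}

\begin{theorem}\label{thm3}
Theorem~\ref{thm2} remains true when Assumption~\ref{a5} is replaced by
Assumptions~\ref{a6}, \ref{a7} and~\ref{a8}.
\end{theorem}

\begin{remark}\label{rem:compare}
ADGK assume more in three places. Their Assumption~1 also asks for
$q_0(S_n)>0$, for a uniform positive lower bound on $Q(z)(S_n)$, and for the
corresponding conditions on every $Q_\theta$. Their Assumption~4 also asks that
$\theta_0$ be unique, both in the model and in each truncation. Finally, their
Theorems~2 and~3 take the densities to be real-valued. We need none of these
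requirements, so the theorems above contain theirs.
\end{remark}

\subsection{An Application}

Regularity is more restrictive than it looks. Lemma~\ref{lem:k} shows that it
forces $Q(z)\ll Q_\theta(z)$ for \emph{every} $\theta$, which excludes Gaussian
families that contain a zero variance. The proof nevertheless reaches such
models, as the following case of Example~4 in ADGK illustrates.

\begin{example}[Controlled AR(1) process]
Let $S=\mathbb R$, $X=[-1,1]$, $\pi(s,x,s')=s'$ and
$\Theta=[0,1]^2\times[-1,1]$. Let $Q_\theta(s,x)$ be the law of
$\theta_1s+\theta_2\xi+\theta_3x$, with $\xi$ standard normal. Suppose that
$Q=Q_{\theta^*}$, where $\theta_1^*<1$ and $\theta_2^*>0$.

Assumption~\ref{a1} holds with $S_n=[-n,n]$. Conditioning on $S_n$ cannot raise
the mean of $|s'|$, so every $P\in\cP$ satisfies
$\int|s|\,\dd P\le\theta_1^*\int|s|\,\dd P+2$. This gives Assumption~\ref{a2}.
Assumptions~\ref{a6}--\ref{a8} hold with $A=B=1$, $C=2$ and
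$D=(1+\delta)/(1-\delta)$, so that $\lambda=1$. Assumption~\ref{a4} holds with
$\theta_0=\theta^*$, and in that case (R4)--(R6) are not needed
(Remark~\ref{rem:weak}). Hence a Berk-Nash equilibrium exists.
\end{example}

\section{Methodological Contribution}\label{sec:method}

ADGK identify three obstacles to a standard proof. We take them in turn.

The first is that a limit of equilibria of truncated models requires the state
and parameter spaces to be approximated together. We never form such equilibria.
Truncation is used only to show that a fixed compact convex set $\cI$ of
stationary measures contains, for every closed $G\subset Z$ that projects onto
$S$, a measure carried by $G$. This statement involves neither payoffs nor
parameters. Taking $G$ to be the set of optimal state-action pairs then supplies
a best response to any belief. Moreover, the members of $\cI$ are stationary for
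$Q$ itself, so Assumption~\ref{a3} applies to them directly.

The second obstacle is the semicontinuity of the divergence when densities are
unbounded. Condition (R5) bounds a moment of order $1+r$ of the densities. This
makes $k$ a locally uniform limit of continuous functions, and hence continuous.

The third is the dependence of the value function on the belief. We treat the
belief as a state variable that never moves. A single contraction, on functions
of the belief and the state, then gives existence and joint continuity together.

The individual devices are known. Fixed points on state-action distributions go
back to Jovanovic and Rosenthal (1988). They were developed for non-compact
mean-field games by Saldi, Ba\c{s}ar and Raginsky (2018) and by Wi\k{e}cek
(2023). The last is the closest in technique: it also uses a compact convex set
of state-action measures and a jointly continuous value function, but it obtains
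compactness from a drift inequality and has no belief restriction. Weighted
supremum norms in dynamic programming appear in Wessels (1977). For invariant
measures of correspondences on compact sets, see Duffie, Geanakoplos, Mas-Colell
and McLennan (1994). Our construction of them by duality is classical, and Hart
and Schmeidler (1989) use its finite form. The truncations $Q^n$ are taken from
ADGK. What we add is the arrangement: the set $\cI$ confines the truncation to
one proposition, and so removes the need to approximate the Bellman equation or
the divergence.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Preliminaries}

Besides the contraction principle, we use the following textbook facts; see
Billingsley (1999) and Aliprantis and Border (2006). In (F1) and (F2) the spaces
are separable and metric.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item If $\mu_j\to\mu$ weakly, then
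$\liminf_j\int f\,\dd\mu_j\ge\int f\,\dd\mu$ for every lsc $f$ with values in
$[0,\infty]$, and $\int f\,\dd\mu_j\to\int f\,\dd\mu$ for every bounded Borel
$f$ that is $\mu$-a.e.\ continuous. Products of two weakly convergent sequences
converge weakly to the product of the limits.
\item (Prokhorov) A tight set of probability measures is relatively compact.
\item (Hahn-Banach) A linear functional on a subspace that is dominated by a
sublinear functional $p$ has a linear extension dominated by $p$. (Riesz) For
compact metric $Y$, a positive linear functional $\ell$ on $C_b(Y)$ with
$\ell(1)=1$ is integration against a probability measure.
\item (Kakutani-Fan-Glicksberg) A correspondence from a nonempty compact convex
subset of a locally convex Hausdorff space to itself has a fixed point if its
graph is closed and its values are nonempty and convex.
\end{enumerate}

All our continuity claims for integrals with a varying integrand come from one
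familiar lemma; compare Serfozo (1982).

\begin{lemma}\label{lem:int}
Let $Y$ and $T$ be separable metric spaces, and let $y\mapsto\mu_y\in\PM{T}$ be
continuous on $Y$. For $f$ on $Y\times T$, put
$\bar f(y)=\int f(y,t)\,\mu_y(\dd t)$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $f$ is lsc with values in $[0,\infty]$, then $\bar f$ is lsc.
\item If $f$ and $h$ are real and continuous, $|f|\le h$, and $\bar h$ is finite
and continuous, then $\bar f$ is continuous. In particular, $\bar f$ is
continuous whenever $f$ is bounded and continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
If $y_j\to y$, then $\delta_{y_j}\otimes\mu_{y_j}\to\delta_y\otimes\mu_y$, so
(a) follows from (F1). In (b), part (a) shows that $\bar h+\bar f$ and
$\bar h-\bar f$ are lsc. Subtracting $\bar h$ shows that $\bar f$ and $-\bar f$
are lsc.
\end{proof}

\subsection{The Fixed Point}

Each equilibrium condition has its own proposition. The SMDP is regular in all
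three, and their proofs, given in the Appendix, are independent of one another.

\begin{proposition}[Stationarity]\label{p:stat}
Under Assumptions~\ref{a1} and~\ref{a2}, there is a nonempty, tight, compact and
convex set $\cI$ of stationary measures with the following property: if
$G\subset Z$ is closed and projects onto $S$, then $m(G)=1$ for some $m\in\cI$.
\end{proposition}

\begin{proposition}[Belief Restriction]\label{p:belief}
Let $\cI$ be a tight set of stationary measures. Under Assumption~\ref{a3} or
Assumption~\ref{a4}, there is a continuous $b:\cI\times\Theta\to[0,\infty)$ such
that, for every $m\in\cI$, the set $\{\theta:b(m,\theta)=0\}$ is a nonempty
subset of $\Theta_Q(m)$.
\end{proposition}

\begin{proposition}[Optimality]\label{p:opt}
Under Assumption~\ref{a5}, or under Assumptions~\ref{a6}--\ref{a8}, equation
\eqref{eq:bellman} has, for every $\nu$, a unique solution in the class
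specified there. Moreover, there is a continuous
$g:\PM{\Theta}\times Z\to[0,\infty)$ such that $g(\nu,s,x)=0$ exactly when $x$
is optimal given $s$ under $\nu$. Such an $x$ exists for every $(\nu,s)$.
\end{proposition}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm2} and~\ref{thm3}}]
Correct specification implies Assumption~\ref{a4}, since $Q=Q_{\theta_0}$ gives
$k(\theta_0,\cdot)=0$. So in every case the propositions provide $\cI$, $b$ and
$g$. The set $\cI\times\PM{\Theta}$ is nonempty, compact and convex. It lies in
a product of two spaces of finite signed measures, which are locally convex and
Hausdorff in their weak topologies. On this set define
\[
\Phi(m,\nu)=\Big\{(m',\nu')\in\cI\times\PM{\Theta}:
\int_Z g(\nu,z)\,m'(\dd z)+\int_\Theta b(m,\theta)\,\nu'(\dd\theta)=0\Big\}.
\]
The sum of the two integrals is nonnegative, and it is lsc in $(m,\nu,m',\nu')$
by Lemma~\ref{lem:int}(a). Hence $\Phi$ has a closed graph. The sum is affine in
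$(m',\nu')$, so $\Phi$ has convex values.

The values are also nonempty. Indeed, $G_\nu=\{z:g(\nu,z)=0\}$ is closed and
projects onto $S$, so some $m'\in\cI$ has $m'(G_\nu)=1$. For $\nu'$, take the
point mass at a zero of $b(m,\cdot)$.

By (F4), there is $(m,\nu)\in\Phi(m,\nu)$. The measure $m$ is stationary because
it belongs to $\cI$. The first integral vanishes, so $m(G_\nu)=1$, and the
closed set $G_\nu$ contains the support of $m$. This is optimality. The second
integral vanishes, so $\nu$ is concentrated on $\Theta_Q(m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm1}}]
Assumptions~\ref{a1} and~\ref{a2} hold with $S_n=S$. The payoff is continuous on
a compact set, which gives Assumption~\ref{a5}. The function $k$ is finite and
continuous by Lemma~\ref{lem:k}, hence bounded, which gives
Assumption~\ref{a3}. Now apply Theorem~\ref{thm2}.
\end{proof}

\begin{remark}\label{rem:weak}
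Conditions (R4)--(R6) enter only through Lemma~\ref{lem:k}. Without them, $k$ is
still lsc, because relative entropy is jointly lsc under weak convergence on a
Polish space (Dupuis and Ellis, 1997, Lemma~1.4.3). Then $K_Q$ is well defined,
and it is lsc by Lemma~\ref{lem:int}(a). This has two consequences.

First, under Assumption~\ref{a4} the proof of Proposition~\ref{p:belief} does
not use Lemma~\ref{lem:k}, so (R4)--(R6) may be dropped from
Theorems~\ref{thm2} and~\ref{thm3}.

Second, the fixed point argument works for any lsc $b$ with values in
$[0,\infty]$ and the same zero-set property. So (R4)--(R6) and
Assumption~\ref{a3} may be replaced by the hypothesis that
$K^*(m)=\min_\theta K_Q(m,\theta)$ is finite and upper semicontinuous on $\cI$:
take $b=K_Q-K^*$. For example, let $S$ and $X$ be finite and assume (R1), (R3)
and (R6). Then $K_Q(m,\cdot)$ is continuous into $[0,\infty]$, so $K^*$ is the
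infimum of the finite linear functions $K_Q(\cdot,\theta)$,
$\theta\in\hat\Theta$. This recovers the theorem of EP, including models whose
divergence is infinite at some parameters.
\end{remark}

\section{Open Questions and Concluding Remarks}\label{sec:end}

The proof separates the three equilibrium conditions, so the hypotheses behind
any one of them can be changed without revisiting the other two. It leaves two
questions open. First, we have not determined whether Theorem~\ref{thm2} holds
when the model is misspecified and Assumptions~\ref{a3} and~\ref{a4} both fail.
Second, our argument concerns existence only. It does not address the learning
result in the online appendix of ADGK, or their question of whether that result
holds under a weaker notion of convergence than total variation.

\appendix
\section{Appendix}

\subsection{Stationarity}\label{app:stat}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:stat}}]
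Let $\cI$ be the set of stationary measures in the closed convex hull of $\cP$
in $\PM{Z}$. By Assumption~\ref{a2}, for each $\epsilon>0$ there is a compact
$S'\subset S$ with $P(S'\times X)\ge1-\epsilon$ for all $P\in\cP$. This
inequality survives mixtures and weak limits, so the hull is tight, and it is
compact by (F2). By (R2), the integrands in \eqref{eq:stat} are bounded and
continuous, so stationarity is a closed convex condition. Thus $\cI$ is tight,
compact and convex.

Let $G\subset Z$ be closed and project onto $S$. We find $m\in\cI$ with
$m(G)=1$. The case $G=Z$ then shows that $\cI$ is nonempty.

\emph{Step 1: a stationary measure for each truncation.} The set
$G_n=G\cap(S_n\times X)$ is nonempty and compact. For $f\in C_b(S)$, the
function $Q^nf=Q(f\one_{S_n})/Q\one_{S_n}$ is continuous on $S_n\times X$, by
(R2), Assumption~\ref{a1} and (F1). Consider the linear subspace
\[
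L=\{(f-Q^nf)|_{G_n}:f\in C_b(S)\}\subset C_b(G_n).
\]
Every member of $L$ has a nonnegative maximum. To see this, let $s$ maximize $f$
on $S_n$ and choose $x$ with $(s,x)\in G$; then $f(s)\ge Q^nf(s,x)$.

The zero functional on $L$ is therefore dominated by the sublinear functional
$h\mapsto\max h$. By (F3), it extends to a linear $\ell$ on $C_b(G_n)$ with
$\ell(h)\le\max h$. Applying this to $-h$ gives $\ell(h)\ge\min h$, so $\ell$ is
integration against some $m_n\in\PM{G_n}$. Since $\ell$ vanishes on $L$, we have
$m_n\in\cP$.

\emph{Step 2: the limit.} Along a subsequence, $m_n$ converges to some $m$ in
the hull, and $m(G)=1$ because $G$ is closed. It remains to show that $m$ is
stationary.

Let $f:S\to[0,1]$ be continuous, and let $U_j$ be the interior of $S_j$. For
$n\ge j$ we have $Q^nf\ge Q(f\one_{U_j})$ on $S_n\times X$. The right side is
lsc on $Z$ by Lemma~\ref{lem:int}(a). Hence, along the subsequence,
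\[
\int f\,\dd m=\lim_n\int f\,\dd m_n=\lim_n\int Q^nf\,\dd m_n
\ge\int Q(f\one_{U_j})\,\dd m .
\]
Each $z$ lies in $S_j\times X$ for all large $j$, and then
$Q(z)(S_j\setminus U_j)=0$ by Assumption~\ref{a1}. So $Q(f\one_{U_j})$ increases
pointwise to $Qf$, and monotone convergence gives
$\int f\,\dd m\ge\int Qf\,\dd m$. The same inequality for $1-f$ gives equality,
and \eqref{eq:stat} follows by linearity.
\end{proof}

\subsection{Belief Restriction}

\begin{lemma}\label{lem:k}
In a regular SMDP, $Q(z)\ll Q_\theta(z)$ for all $(\theta,z)$, and $k$ is finite
and continuous on $\Theta\times Z$.
\end{lemma}

\begin{proof}
A convergent sequence together with its limit is compact. So it suffices to work
on $\Theta\times S'\times X$ for a fixed compact $S'\subset S$. Take $r$ from
(R5), with the $\kappa$ that corresponds to $\epsilon=1$, and write $D_\theta$
for $D_\theta(\cdot|z)$. If $Q(z)\ll Q_\theta(z)$, then Markov's inequality
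gives $Q_\theta(z)(\{D_\theta>2/\kappa\})<\kappa$. Therefore
\begin{equation}\label{eq:moment}
\int D_\theta^{1+r}\,\dd Q_\theta(z)\le M:=1+(2/\kappa)^{1+r}.
\end{equation}

Let $N\ge1$, and let $f:S\to[0,1]$ be continuous. Since
$u\le N+N^{-r}u^{1+r}$ for $u\ge0$, every $\theta\in\hat\Theta$ satisfies
\[
Qf(z)\le N\,Q_\theta f(z)+MN^{-r}.
\]
By (R3) and the density of $\hat\Theta$, this holds for every $\theta\in\Theta$.
It extends to $f=\one_E$, for any Borel set $E$, by approximation in
$L^1(Q(z)+Q_\theta(z))$. If $Q_\theta(z)(E)=0$, letting $N\to\infty$ gives
$Q(z)(E)=0$. Thus $Q(z)\ll Q_\theta(z)$ throughout $\Theta\times S'\times X$, so
\eqref{eq:moment} and the continuity in (R4) hold throughout as well.

Put $\phi(u)=u\ln u$ and
$k_N(\theta,z)=\int\phi(\min\{D_\theta,N\})\,\dd Q_\theta(z)$. The integrand is
bounded and jointly continuous, so $k_N$ is continuous by
Lemma~\ref{lem:int}(b). As $\phi$ is nonnegative and increasing on $[1,\infty)$,
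\eqref{eq:moment} yields
\[
0\le k-k_N\le\int_{\{D_\theta>N\}}\phi(D_\theta)\,\dd Q_\theta(z)
\le M\sup_{u\ge N}\frac{\ln u}{u^r}.
\]
The last expression tends to $0$. Hence $k$ is a uniform limit of continuous
real functions on $\Theta\times S'\times X$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:belief}}]
Under Assumption~\ref{a4}, $\theta_0\in\Theta_Q(m)$ for every $m$. Let
$b(m,\theta)$ be the distance from $\theta$ to $\theta_0$.

Under Assumption~\ref{a3}, fix $\epsilon>0$ and take the corresponding $\kappa$.
By tightness, there is a nonempty compact $Z'\subset Z$ with
$m(Z\setminus Z')<\kappa$ for all $m\in\cI$. Then
\begin{equation}\label{eq:tail}
\int_{Z\setminus Z'}k(\theta,z)\,m(\dd z)\le\epsilon\qquad(m\in\cI)
\end{equation}
for $\theta\in\hat\Theta$. By Lemma~\ref{lem:k} and Fatou's lemma, the same
holds for all $\theta\in\Theta$.\footnote{ADGK apply their Assumption~3 to a
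measure that is stationary for a truncation, so one might read it as a condition
on the measures in $\cP$. The theorems hold on that reading too. The argument
then gives \eqref{eq:tail} for $m\in\cP$. Since
$k(\theta,\cdot)\one_{Z\setminus Z'}$ is nonnegative and lsc, the bound survives
mixtures and weak limits. It therefore holds on the set $\cI$ constructed in
Section~\ref{app:stat}.} Let $N$ be the maximum of $k$ on $\Theta\times Z'$. By
\eqref{eq:tail},
\[
0\le K_Q(m,\theta)-\int_Z\min\{k(\theta,z),N\}\,m(\dd z)\le\epsilon
\qquad\text{on }\cI\times\Theta .
\]
The integral is continuous in $(m,\theta)$ by Lemma~\ref{lem:int}(b). As
$\epsilon$ is arbitrary, $K_Q$ is finite and continuous on $\cI\times\Theta$.
Because $\Theta$ is compact, the function
$b(m,\theta)=K_Q(m,\theta)-\min_{\theta'}K_Q(m,\theta')$ is continuous, and the
zero set of $b(m,\cdot)$ is the nonempty set $\Theta_Q(m)$.
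\end{proof}

\subsection{Optimality}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:opt}}]
We first choose a continuous $w:S\to[1,\infty)$ and constants $c,\beta$ with
$\delta\beta<1$, such that $(\theta,z)\mapsto Q_\theta w(z)$ is continuous and
\begin{equation}\label{eq:weight}
|\pi(s,x,s')|\le c\,\big(w(s)+w(s')\big),\qquad Q_\theta w(s,x)\le\beta\,w(s).
\end{equation}
Under Assumption~\ref{a5}, take $w=1$, $\beta=1$ and $c=\sup|\pi|$. Under
Assumptions~\ref{a6}--\ref{a8}, choose $\eta>0$ with $\delta(1+\eta C)<1$ and
take
\[
w(s)=1+\eta\|s\|,\qquad \beta=\max\{1+\eta C,\lambda\},\qquad
c=\max\{A,B/\eta\}.
\]
Then \eqref{eq:weight} holds, and $\delta\beta<1$ because $\delta\lambda<1$. The
function $Q_\theta w(z)$ is continuous by Assumption~\ref{a8}, since $w$ is
Lipschitz.

For $f\in C_b(S)$ or $f=w$, the function $Q_\theta f(z)$ is continuous in
$(\theta,z)$, and its absolute value is at most a constant times $w(s)$. By
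Lemma~\ref{lem:int}(b), $\bar Q_\nu f(z)=\int Q_\theta f(z)\,\nu(\dd\theta)$ is
continuous in $(\nu,z)$. Thus both $\bar Q_\nu(z)$ and $\bar Q_\nu w(z)$ depend
continuously on $(\nu,z)$.

Let $\mathcal C_w$ be the Banach space of continuous functions $v$ on
$\PM{\Theta}\times S$ with $\|v\|_w=\sup_{\nu,s}|v(\nu,s)|/w(s)<\infty$. For
$v\in\mathcal C_w$, define
\begin{align*}
Hv(\nu,s,x)&=\int_S\{\pi(s,x,s')+\delta v(\nu,s')\}\,\bar Q_\nu(\dd s'|s,x),\\
Fv(\nu,s)&=\max_{x\in X}Hv(\nu,s,x).
\end{align*}
The integrand is continuous, and its absolute value is at most
$c'(w(s)+w(s'))$, where $c'=c+\|v\|_w$. This majorant has the continuous
integral $c'(w(s)+\bar Q_\nu w(s,x))\le c'(1+\beta)w(s)$. So $Hv$ is continuous
by Lemma~\ref{lem:int}(b). Since $X$ is compact, the maximum is attained and
$Fv\in\mathcal C_w$. Moreover, by \eqref{eq:weight},
\[
|Fv(\nu,s)-Fv'(\nu,s)|\le\delta\max_{x\in X}\int_S|v(\nu,s')-v'(\nu,s')|\,
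\bar Q_\nu(\dd s'|s,x)\le\delta\beta\,\|v-v'\|_w\,w(s).
\]
Hence $F$ is a contraction, with a fixed point $V\in\mathcal C_w$.

For each $\nu$, the function $V(\nu,\cdot)$ solves \eqref{eq:bellman}. The same
estimate with $\nu$ held fixed shows that it is the only continuous solution
bounded by a multiple of $w$, which is the class specified after
\eqref{eq:bellman}. The function $g(\nu,s,x)=V(\nu,s)-HV(\nu,s,x)$ has the
required properties.
\end{proof}

\section{Bibliography}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Aliprantis, C. D. and K. C. Border (2006). \emph{Infinite Dimensional
Analysis}. 3rd ed. Springer.
\item Anderson, R. M., H. Duanmu, A. Ghosh and M. A. Khan (2024). ``On existence
of Berk-Nash equilibria in misspecified Markov decision processes with infinite
spaces.'' \emph{Journal of Economic Theory}, article 105813. arXiv:2206.08437.
\item Berk, R. H. (1966). ``Limiting behavior of posterior distributions when
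the model is incorrect.'' \emph{Annals of Mathematical Statistics} 37, 51--58.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}. 2nd
ed. Wiley.
\item Duffie, D., J. Geanakoplos, A. Mas-Colell and A. McLennan (1994).
``Stationary Markov equilibria.'' \emph{Econometrica} 62, 745--781.
\item Dupuis, P. and R. S. Ellis (1997). \emph{A Weak Convergence Approach to
the Theory of Large Deviations}. Wiley.
\item Esponda, I. and D. Pouzo (2021). ``Equilibrium in misspecified Markov
decision processes.'' \emph{Theoretical Economics} 16, 717--757.
\item Ghosh, A. (2025). ``Robust comparative statics with misspecified Bayesian
learning.'' arXiv:2407.17037.
\item Hart, S. and D. Schmeidler (1989). ``Existence of correlated equilibria.''
\emph{Mathematics of Operations Research} 14, 18--25.
\item Jovanovic, B. and R. W. Rosenthal (1988). ``Anonymous sequential games.''
\emph{Journal of Mathematical Economics} 17, 77--87.
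\item Saldi, N., T. Ba\c{s}ar and M. Raginsky (2018). ``Markov-Nash equilibria
in mean-field games with discounted cost.'' \emph{SIAM Journal on Control and
Optimization} 56, 4256--4287.
\item Serfozo, R. (1982). ``Convergence of Lebesgue integrals with varying
measures.'' \emph{Sankhy\={a}, Series A} 44, 380--402.
\item Wessels, J. (1977). ``Markov programming by successive approximations with
respect to weighted supremum norms.'' \emph{Journal of Mathematical Analysis and
Applications} 58, 326--335.
\item Wi\k{e}cek, P. (2023). ``Multiple-population discrete-time mean field
games with discounted and total payoffs: the existence of equilibria.''
arXiv:2304.02998.
\item Zhu, Q. and Z. Han (2026). ``A mathematical programming approach to
computing and learning Berk--Nash equilibria in infinite-horizon MDPs.''
arXiv:2603.13641.
\end{list}

\end{document}
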